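# A Monte Carlo method for state-constrained optimal control of the heat equation on high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the heat equation on the $N$-dimensional torus, or on the cube with Neumann conditions. The problem has final time observation, two-sided pointwise state constraints, no control constraints, and bounded data given by point evaluations. Let $\kappa\le1$ be the control cost and $\varepsilon\le\kappa$ the parameter of a Lavrentiev regularization. A randomized algorithm approximates the regularized optimal control with root mean square $L^2$-error $\delta$, at an expected cost per point value of at most $N(2/\varepsilon)^{C\log(2/(\varepsilon\delta))}$. This is linear in $N$ and polynomial in $1/\delta$. For the unregularized problem, under a Slater condition and a Hölder type condition on the bounds with constant $\Lambda$, the cost is at most $N\exp(C\log^2(2\Lambda/(\kappa\delta)))$. The method averages solutions of obstacle problems on random eight-dimensional lattices, and it converges at a linear rate independent of $N$, $\varepsilon$, $\kappa$ and the bounds.

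**Keywords** Parabolic optimal control, pointwise state constraints, Lavrentiev regularization, curse of dimensionality, multilevel Monte Carlo.

**AMS-Subjclass** 49M41, 65C05, 65K15, 65Y20

## 1. Introduction

In this paper, we ask how the cost of solving a state-constrained parabolic control problem grows with the dimension $N$ of the spatial domain.

The dimension is an old difficulty for these problems. Square integrable controls guarantee continuous states only for $N=1$, and the classical multiplier theory needs continuity. Prüfert and Tröltzsch [17] avoided this restriction by the Lavrentiev regularization of [13], which imposes the bounds on $y+\varepsilon u$ in place of the state $y$. For the regularized problem they analyzed a short step interior point method in function space. Optimality conditions without regularization and without a restriction on $N$ were later obtained by Christof and Vexler [7]. For interior point methods with pure state constraints, see Schiela [18] and Kruse and Ulbrich [12].

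These results leave the computational side of the difficulty open, since the equations are eventually solved on grids of size exponential in $N$. Hintermüller and Ning [9] compute a ten-dimensional elliptic example with neural networks. We are not aware of a complexity bound for state-constrained control that avoids exponential growth in $N$.

For other nonlinear problems, such bounds come from nested Monte Carlo methods. Multilevel Picard methods have polynomial cost for semilinear heat equations with Lipschitz nonlinearities [8, 10, 21], for certain elliptic equations [1], and for Bellman equations in discrete time [2]. They rely on a Volterra structure or on a contraction. For optimal stopping, Chen and Goldberg [5] prove a bound that is essentially independent of the dimension but exponential in a power of the inverse accuracy.

State-constrained control has a different structure. Its optimality system couples a forward and a backward equation. In terms of the state, it is an obstacle problem with principal part $-\partial_t^2+\Delta^2$, which has no comparison principle. After regularization, the projected gradient iteration is a contraction, but its iteration bound is a power of $1/\varepsilon$. Each iteration adds a level of nesting, so this route gives a cost bound exponential in a power of $1/\varepsilon$.

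We study the problem of [17] for the Laplacian on the torus and, with Neumann conditions, on the cube. The data are bounded by one, the potential is nonnegative, and $0<\varepsilon\le\kappa\le1$. With absolute constants $C$, we prove the following.

- An iteration that only solves box-constrained problems on random eight-dimensional lattices converges linearly, at a rate that is an absolute constant (Theorem 5.3).
- For the regularized problem, the optimal control, state and value can be approximated with root mean square error $\delta$, measured in $L^2$ for the control and the state. One point value has expected cost at most $N(2/\varepsilon)^{C\log(2/(\varepsilon\delta))}$ (Theorem 6.4). The data need only be measurable.
- For pure state constraints, the same holds at cost $N\exp(C\log^2(2\Lambda/(\kappa\delta)))$ (Theorem 6.5). Here $\Lambda$ is the constant in a Slater condition and in a Hölder type condition on the bounds.

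No assumption is made on the active set, and no low rank structure of the data is needed.

Two facts drive the proof. In the variable $w=y+\varepsilon u$, the constraints are pointwise and therefore survive averaging. Moreover, an average of functions that are smooth only along five random space directions and three random time steps is smooth in all directions, with constants independent of $N$.

The way we combine restriction and averaging follows the fictitious space lemma [14]. Related preconditioning of constrained problems appears in [19, 16, 4]. Random directions are classical in dimension reduction [11], and Yserentant [20] uses the concentration of a quadratic symbol to precondition linear equations in high dimensions. Our allocation of samples is that of multilevel Picard methods.

The results are theoretical: the constants are large, and we report no computations. For pure state constraints our bound is quasi-polynomial in $1/\delta$. We do not know whether a polynomial bound holds.

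Section 2 defines the problem and the cost model, and Section 3 collects properties of the state equation. Section 4 identifies the energy norm of the regularized problem and estimates the regularization error. The iteration in function space is analyzed in Section 5 and turned into an algorithm in Section 6. Section 7 gives an example in which randomization is necessary.

## 2. Problem setting

Let $\Omega=(\mathbb R/\ell\mathbb Z)^N$ with $\ell>0$ and $N\ge1$, and let $Q=\Omega\times(0,1)$. Both sets carry the Lebesgue measure normalized to mass one. We consider

$$\text{(P)}\qquad \min J(u)=\tfrac12\|y(1)-y_d\|_\Omega^2+\tfrac\kappa2\|u\|^2$$

over $u\in L^2(Q)$, subject to

$$y_t-\Delta y+c_0y=u\ \text{ in }Q,\qquad y(0)=0, \tag{1}$$

$$y_a\le y\le y_b\quad\text{a.e. in }Q. \tag{2}$$

The data are Borel functions, $y_d$ on $\Omega$ and $y_a,y_b,c_0$ on $\bar Q$. We always assume

$$|y_d|\le1,\qquad -1\le y_a\le y_b\le1,\qquad 0\le c_0\le1,\qquad 0<\kappa\le1. \tag{3}$$

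The next assumption is used only for the unregularized problem.

**Assumption A.** There are $\Lambda\ge1$ and $u^0\in L^2(Q)$ with $\|u^0\|\le\Lambda$, whose state $y^0$ satisfies

$$y_a+1/\Lambda\le y^0\le y_b-1/\Lambda\quad\text{a.e. in }Q. \tag{4}$$

Moreover, $y_a(0)\le0\le y_b(0)$, and for $0\le s\le t\le1$

$$y_a(t)-e^{s\Delta}y_a(t-s)\le\Lambda\sqrt s,\qquad e^{s\Delta}y_b(t-s)-y_b(t)\le\Lambda\sqrt s. \tag{5}$$

Condition (5) holds for smooth bounds with $|(\partial_t-\Delta)y_a|\le\Lambda$ and $|(\partial_t-\Delta)y_b|\le\Lambda$. If the bounds are 1-Lipschitz in $t$ and in $x$ (Euclidean distance), it holds for $\Lambda\ge1+\sqrt{2N}$.

**Cost model.** An arithmetic operation, a comparison, an elementary function (including the integer part) and a scalar random number each cost one unit. An evaluation of $y_d$, $y_a$, $y_b$ or $c_0$ costs $N$ units.

A *random field* $X$ is a procedure that computes a number $X(z)$ from a point $z=(x,t)$ and a sequence of random numbers. Fixing the sequence gives a function of $z$. A *copy* of $X$ uses a fresh, independent sequence. The *cost* of $X$ is the supremum over $z$ of the expected cost of computing $X(z)$.

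**Remark 2.1.** The Neumann problem on $(0,1)^N$ is contained in the case $\ell=2$. Extend the data evenly in each coordinate, and read Assumption A for the extended data. By uniqueness, the periodic optimal control is even and restricts to the optimal control on the cube. Evaluate an approximation after giving each coordinate of $x$ an independent random sign. Then its mean square error on the cube equals its mean square error on the torus.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$. For random fields we put $\|X\|_*^2=\int\mathbb E\,X(z)^2\,dz$ and $\operatorname{Var}X=\|X-\mathbb EX\|_*^2$. The letters $c,C,C_1,C_2,\dots$ denote positive *absolute* constants. In particular, they do not depend on $N$, $\ell$, $\kappa$, $\varepsilon$ or the data.

## 3. Properties of the state equation

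Let
$$Y=\{y\in L^2(0,1;H^2(\Omega))\cap H^1(0,1;L^2(\Omega)):y(0)=0\}$$
and $Ly=y_t-\Delta y+c_0y$. The operator $L:Y\to L^2(Q)$ is bijective. The solution of (1) is $y(t)=\int_0^tU(t,r)u(r)\,dr$, where $U$ is the evolution operator of the homogeneous equation.

Let $\Xi$ be the Brownian motion with generator $\Delta$, started at zero. The Feynman–Kac formula reads

$$(U(t,t-s)\varphi)(x)=\mathbb E\Big[\exp\Big(-\int_0^sc_0(x+\Xi_r,t-r)\,dr\Big)\varphi(x+\Xi_s)\Big]. \tag{6}$$

The same formula with $t+r$ in place of $t-r$ represents $U(t+s,t)^*$. Hence $U$ and $U^*$ preserve positivity and are contractions in $L^\infty(\Omega)$ and $L^2(\Omega)$.

**Lemma 3.1.** *For $y\in Y$ we have $(Ly,y)\ge0$, $\|y(t)\|_\Omega\le\|Ly\|$ for all $t$, and*

$$\tfrac13\|Ly\|^2\le\|y\|^2+\|y_t\|^2+\|\Delta y\|^2\le5\|Ly\|^2. \tag{7}$$

*Proof.* The first claim follows by integration by parts, and the second from the solution formula. The left inequality in (7) follows from the triangle inequality. For the right one, use $\|y\|\le\|Ly\|$ and
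$$\|y_t\|^2+\|\Delta y\|^2+\|\nabla y(1)\|_\Omega^2=\|y_t-\Delta y\|^2\le4\|Ly\|^2.\qquad\square$$

## 4. Lavrentiev regularization

From now on, $0<\varepsilon\le\kappa$. Problem (P$_\varepsilon$) is (P) with (2) replaced by
$$y_a\le y+\varepsilon u\le y_b\quad\text{a.e. in }Q.$$
As in [17], we take $w=y+\varepsilon u$ as the unknown. Then $y=Rw$, $u=Dw$ and $y(1)=Bw$, where
$$R=(I+\varepsilon L)^{-1},\qquad D=LR=\varepsilon^{-1}(I-R),\qquad Bw=(Rw)(1).$$
With $\rho(t)=\varepsilon^{-1}e^{-(1-t)/\varepsilon}$ we have

$$(Rw)(t)=\int_0^t\varepsilon^{-1}e^{-s/\varepsilon}\,U(t,t-s)w(t-s)\,ds,\qquad Bw=\int_0^1\rho(t)\,U(1,t)w(t)\,dt. \tag{8}$$

Since $v=Rv+\varepsilon Dv$ and $(Rv,Dv)\ge0$, Lemma 3.1 and (8) give

$$\|Rv\|\le\|v\|,\qquad \varepsilon\|Dv\|\le\|v\|\le2\|Dv\|,\qquad \|Bv\|_\Omega^2\le(\rho v,v)\le\varepsilon^{-1}\|v\|^2. \tag{9}$$

Problem (P$_\varepsilon$) becomes
$$\min_{w\in W}F(w)=\tfrac12\|Bw-y_d\|_\Omega^2+\tfrac\kappa2\|Dw\|^2,\qquad W=\{w\in L^2(Q):y_a\le w\le y_b\}.$$
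Put $\mathcal H=B^*B+\kappa D^*D$ and $\|v\|_{\mathcal H}^2=(\mathcal Hv,v)$, so that $\nabla F(w)=\mathcal Hw-B^*y_d$. By (9), there is a unique minimizer $\bar w$. The optimal control and state are $\bar u_\varepsilon=D\bar w$ and $\bar y_\varepsilon=R\bar w$. For $w\in W$, optimality gives

$$\operatorname{gap}(w):=F(w)-F(\bar w)\ge\tfrac12\|w-\bar w\|_{\mathcal H}^2\ge\tfrac\varepsilon8\|w-\bar w\|^2. \tag{10}$$

### 4.1. The energy norm

Let $\tilde Q=\Omega\times(\mathbb R/4\mathbb Z)$, with normalized measure. Call $f$ *symmetric* if $f(x,-t)=-f(x,t)$ and $f(x,2-t)=f(x,t)$. Every $v\in L^2(Q)$ has a unique symmetric extension $\tilde v$, which has the same norm.

We write $\tilde v(Z)=\sigma(Z)v(\Pi Z)$. Here the folding map $\Pi$ sends the four points with times $t$, $2-t$, $2+t$, $-t$ to $(x,t)\in Q$. The sign $\sigma$ equals $+1,+1,-1,-1$ at these points.

Denote the frequencies of $\tilde Q$ by $\zeta=(\xi,\tau)$, and define
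$$\mu(\zeta)=\min\{1+|\xi|^4+\tau^2,\ \varepsilon^{-2}\},\qquad |f|_\varepsilon^2=\sum_\zeta\mu(\zeta)|\hat f(\zeta)|^2.$$
The orthogonal projection onto symmetric functions is the average of four maps of the form $f\mapsto\pm f(x,\pm t+2j)$. Each of them preserves $|\cdot|_\varepsilon$, so the projection does not increase this norm.

**Lemma 4.1.** *For all $v\in L^2(Q)$,*
$$\tfrac14\|v\|_{\mathcal H}^2\le(\rho v,v)+\kappa|\tilde v|_\varepsilon^2\le33\|v\|_{\mathcal H}^2.$$

*Proof.* Split $\tilde v=\tilde v_1+\tilde v_2$, where $\tilde v_1$ contains the frequencies with $1+|\xi|^4+\tau^2\le\varepsilon^{-2}$. Both parts are real and symmetric, and $v_1\in Y$. By (7) and (9),
$$\|Dv\|\le\|RLv_1\|+\varepsilon^{-1}\|v_2\|\le\sqrt3\,|\tilde v_1|_\varepsilon+|\tilde v_2|_\varepsilon\le2|\tilde v|_\varepsilon.$$
Together with $\|Bv\|_\Omega^2\le(\rho v,v)$, this is the left inequality.

For the right one, write $v=y+\varepsilon u$ with $y=Rv$ and $u=Dv=Ly$. Since $y(0)=0$, the extension $\tilde y$ has no jumps in time. Thus (7) gives $|\tilde y|_\varepsilon\le\sqrt5\|u\|$. Also $|\varepsilon\tilde u|_\varepsilon\le\|u\|$, so $|\tilde v|_\varepsilon^2\le11\|u\|^2$.

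Next, $\|y(t)\|_\Omega^2\le2\|y(1)\|_\Omega^2+2(1-t)\|y_t\|^2$. Using $\int\rho\le1$, $\int(1-t)\rho\le\varepsilon$ and $\rho\le1/\varepsilon$, we find
$$(\rho v,v)\le2(\rho y,y)+2\varepsilon\|u\|^2\le4\|Bv\|_\Omega^2+22\varepsilon\|u\|^2.$$
The claim follows because $\varepsilon\le\kappa$. $\square$

### 4.2. The regularization error

We use the familiar convex combination with a Slater point, cf. [6]. What matters here is that the constants do not depend on $N$.

**Lemma 4.2.** *Under Assumption A, problem (P) has a unique solution $\bar u$, with state $\bar y$, and*
$$\|\bar u_\varepsilon-\bar u\|^2+\|\bar y_\varepsilon-\bar y\|^2+|J(\bar u_\varepsilon)-J(\bar u)|\le C\Lambda^4\kappa^{-3/2}\sqrt\varepsilon.$$

*Proof.* The feasible set is closed, convex and nonempty, and $J$ is strongly convex. So $\bar u$ exists and is unique. From $J(\bar u)\le J(u^0)\le3\Lambda^2$ we get $\|\bar u\|^2\le6\Lambda^2/\kappa$ and $\|\bar y(1)-y_d\|_\Omega^2\le6\Lambda^2$.

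The function $\bar y$ lies in $W$, and $\|D\bar y\|=\|R\bar u\|\le\|\bar u\|$. For $s\le1$ we have
$$\|\bar y(1)-U(1,1-s)\bar y(1-s)\|_\Omega\le\sqrt s\,\|\bar u\|,$$
and for $s>1$ we have $\|\bar y(1)\|_\Omega\le\sqrt s\,\|\bar u\|$. Integration against $\varepsilon^{-1}e^{-s/\varepsilon}ds$ gives $\|B\bar y-\bar y(1)\|_\Omega\le\sqrt\varepsilon\,\|\bar u\|$. Therefore

$$J(\bar u_\varepsilon)\le F(\bar y)\le J(\bar u)+9\Lambda^2\sqrt{\varepsilon/\kappa}\le12\Lambda^2. \tag{11}$$

By (3), (5) and (6), we have $U(t,t-s)y_a(t-s)\ge y_a(t)-2\Lambda\sqrt s$ for $s\le t$. Condition (5) with $s=t$ gives $y_a(t)\le\Lambda\sqrt t$, so $0\ge y_a(t)-2\Lambda\sqrt s$ for $s>t$. Integrating as before, we obtain
$$\bar y_\varepsilon=R\bar w\ge Ry_a\ge y_a-2\Lambda\sqrt\varepsilon.$$
In the same way, $\bar y_\varepsilon\le y_b+2\Lambda\sqrt\varepsilon$.

Define $\lambda\in(0,1)$ by $\lambda/(1-\lambda)=2\Lambda^2\sqrt\varepsilon$. By (4), the control $u'=(1-\lambda)\bar u_\varepsilon+\lambda u^0$ is feasible for (P). Hence
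$$J(\bar u)+\tfrac\kappa2\|u'-\bar u\|^2\le J(u')\le J(\bar u_\varepsilon)+6\Lambda^4\sqrt\varepsilon.$$
With (11), this bounds $|J(\bar u_\varepsilon)-J(\bar u)|$ and $\|u'-\bar u\|^2$ as claimed. Finally, $\|u'-\bar u_\varepsilon\|^2\le C\lambda\Lambda^2/\kappa$ by (11), and $\|\bar y_\varepsilon-\bar y\|\le\|\bar u_\varepsilon-\bar u\|$. $\square$

## 5. A random lattice method in function space

### 5.1. Restriction and averaging

Let $g_1,\dots,g_5\in\mathbb R^N$ and $g_6,g_7,g_8\in\mathbb R$ be independent and standard normal. Define the generators
$$e_i=(\sqrt\varepsilon\,g_i,\,0)\quad(i\le5),\qquad e_i=(0,\,\varepsilon g_i)\quad(i\ge6).$$
Let $Z$ be uniform on $\tilde Q$ and independent of $e=(e_i)$. For $n\in\mathbb Z^8$ put
$$Z_n=Z+\sum_in_ie_i\in\tilde Q,\qquad z_n=(x_n,t_n)=\Pi Z_n,\qquad\sigma_n=\sigma(Z_n).$$
Each $z_n$ is uniform on $Q$.

We use a finite part of this lattice. Let $l_i=\lceil2\varepsilon^{-1/2}\rceil$ for $i\le5$ and $l_i=\lceil2\varepsilon^{-1}\rceil$ for $i\ge6$, and set
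$$\mathcal I=\prod_i\{1,\dots,l_i-1\},\qquad b=\prod_il_i\le C\varepsilon^{-11/2},\qquad\chi_n=\prod_i\frac2{l_i}\sin^2\frac{\pi n_i}{l_i}\quad(n\in\mathcal I).$$
Outside $\mathcal I$ we put $\chi_n=0$. Then $\sum_n\chi_n=1$.

Let $\partial_i$ be the forward difference on $\mathbb Z^8$. If $f$ is supported in $\mathcal I$, then $\partial_i^jf$ is supported on at most $2b$ points for $j\le2$. The function $\sin^2(\pi s)$ on $[0,1]$, extended by zero, is of class $C^{1,1}$. Together with $\sin(\pi/l_i)\ge2/l_i$, this gives

$$b^{-3}\le\chi_n\le C/b\quad(n\in\mathcal I),\qquad\sqrt b\,\|\partial_i^j\chi\|_{\ell^2}\le Cl_i^{-j}\quad(j=0,1,2). \tag{12}$$

The lattice energy and its symbol are
$$\mathcal E(f)=\|f\|_{\ell^2}^2+\varepsilon^{-2}\sum_{i\le5}\|\partial_i^2f\|_{\ell^2}^2+\varepsilon^{-2}\sum_{i\ge6}\|\partial_if\|_{\ell^2}^2,$$
$$p(\theta)=1+\varepsilon^{-2}\sum_{i\le5}d_i^2+\varepsilon^{-2}\sum_{i\ge6}d_i,\qquad d_i=|e^{\mathrm i\theta_i}-1|^2.$$
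On the lattice, a wave of frequency $\zeta$ has the random frequency $\theta(\zeta)=(\zeta\cdot e_i)_{i=1}^8$. The second estimate below is the reason for taking five space directions and three time steps.

**Lemma 5.1.** *For every frequency $\zeta$,*
$$\mathbb E\,p(\theta(\zeta))\le C\mu(\zeta),\qquad\mathbb E\,\frac1{p(\theta(\zeta))}\le\frac C{\mu(\zeta)}.$$

*Proof.* The $\theta_i$ are independent and centered normal. Their standard deviation is $s_x=\sqrt\varepsilon\,|\xi|$ for $i\le5$ and $s_t=\varepsilon|\tau|$ for $i\ge6$. Since $d_i\le\min\{4,\theta_i^2\}$,
$$\mathbb E\,p\le1+5\min\{16\varepsilon^{-2},3|\xi|^4\}+3\min\{4\varepsilon^{-2},\tau^2\}\le C\mu(\zeta).$$

For the second estimate, let $\theta_i$ have standard deviation $s>0$, and write $\bar s=\min\{s,1\}$. The sum of a unimodal density over a grid of spacing $2\pi$ is at most its maximum plus $1/(2\pi)$. So $\theta_i$ modulo $2\pi$ has density at most $1/\bar s$. On $[-\pi,\pi]$ we have $\sqrt{d_i}\ge2|\theta_i|/\pi$. Hence $\mathbb P(d_i\le r\bar s^2)\le\pi\sqrt r$ for all $r>0$.

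By independence,
$$\mathbb P\Big(\sum_{i\le5}d_i^2\le r\bar s_x^4\Big)\le\pi^5r^{5/4},\qquad\mathbb P\Big(\sum_{i\ge6}d_i\le r\bar s_t^2\Big)\le\pi^3r^{3/2},$$
for $\xi\ne0$ and $\tau\ne0$, respectively. Both exponents exceed one. Integrating the tails therefore gives
$$\mathbb E\Big(\sum_{i\le5}d_i^2\Big)^{-1}\le C\bar s_x^{-4},\qquad\mathbb E\Big(\sum_{i\ge6}d_i\Big)^{-1}\le C\bar s_t^{-2}.$$
Thus the product of $\mathbb E(1/p)$ with each of the numbers $1$, $\min\{|\xi|^4,\varepsilon^{-2}\}$ and $\min\{\tau^2,\varepsilon^{-2}\}$ is at most $C$. The sum of these three numbers is at least $\mu(\zeta)$. $\square$

On $\mathbb R^{\mathcal I}$ we use the inner product $\langle V,V'\rangle=\sum_n\chi_nV_nV'_n$, with norm $|\cdot|_\chi$, and the random quadratic form
$$A(V)=\sum_n\chi_n\rho(t_n)V_n^2+\kappa\,b\,\mathcal E\big((\chi_n\sigma_nV_n)_n\big).$$
By (12) and $\varepsilon\le\kappa\le1$,

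$$c\,\varepsilon^{12}|V|_\chi^2\le A(V)\le C\varepsilon^{-2}|V|_\chi^2. \tag{13}$$

The *restriction* of $v\in L^2(Q)$ is the random vector $v|_{\mathcal I}=(v(z_n))_{n\in\mathcal I}$.

Conversely, let $V$ be a square integrable random vector in $\mathbb R^{\mathcal I}$. It may depend in any way on $Z$, $e$ and further random variables. Let $\nu\in\mathcal I$ be independent of all of these, with distribution $\chi$. The *average* of $V$ is the function
$$(\Gamma V)(z)=\mathbb E[V_\nu\mid z_\nu=z].$$
Equivalently, $(\Gamma V,\varphi)=\mathbb E\langle V,\varphi|_{\mathcal I}\rangle$ for all $\varphi\in L^2(Q)$. In particular, $\Gamma(v|_{\mathcal I})=v$.

**Lemma 5.2.** *There are $C_1,C_2\ge1$ such that, for all such $V$ and $v$,*
$$\|\Gamma V\|_{\mathcal H}^2\le C_1\,\mathbb EA(V),\qquad\mathbb EA(v|_{\mathcal I})\le C_2\|v\|_{\mathcal H}^2.$$

*Proof. Averaging.* Jensen's inequality gives $(\rho\,\Gamma V,\Gamma V)\le\mathbb E\sum_n\chi_n\rho(t_n)V_n^2$. Put $f_n=\chi_n\sigma_nV_n$. By Lemma 4.1, it remains to show
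$$|\widetilde{\Gamma V}|_\varepsilon^2\le Cb\,\mathbb E\,\mathcal E(f).$$

Define $h\in L^2(\tilde Q)$ by $h=\mathbb E[\sigma_\nu V_\nu\mid Z_\nu=\cdot\,]$. For $\varphi\in L^2(Q)$ we have
$$\int_{\tilde Q}h\tilde\varphi=\mathbb E[V_\nu\varphi(z_\nu)]=(\Gamma V,\varphi).$$
So $\widetilde{\Gamma V}$ is the projection of $h$ onto symmetric functions, and it suffices to bound $|h|_\varepsilon$.

Let $f^\zeta_n=\mathbb E[f_ne^{-\mathrm i\zeta\cdot Z}\mid e]$. Then
$$\hat h(\zeta)=\mathbb E\,S_\zeta,\qquad S_\zeta=\sum_ne^{-\mathrm in\cdot\theta(\zeta)}f_n^\zeta.$$
Replacing $f^\zeta$ by $\partial_if^\zeta$ multiplies this sum by $e^{\mathrm i\theta_i}-1$. Apply the Cauchy–Schwarz inequality to each of the nine terms of $p$. This gives $p(\theta(\zeta))|S_\zeta|^2\le2b\,\mathcal E(f^\zeta)$. By Lemma 5.1,
$$|\hat h(\zeta)|^2\le\mathbb E\frac1p\cdot\mathbb E\big[p\,|S_\zeta|^2\big]\le\frac{Cb}{\mu(\zeta)}\,\mathbb E\,\mathcal E(f^\zeta).$$
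Given $e$, the variables $e^{\mathrm i\zeta\cdot Z}$ are orthonormal. Bessel's inequality, applied to each value of $f$ and of its differences, yields
$$\sum_\zeta\mathcal E(f^\zeta)\le\mathbb E[\mathcal E(f)\mid e].$$
Hence $|h|_\varepsilon^2\le Cb\,\mathbb E\,\mathcal E(f)$.

*Restriction.* For $V=v|_{\mathcal I}$, the first term of $A$ has expectation $(\rho v,v)$, and $f_n=\chi_n\tilde v(Z_n)$. Parseval's identity in $Z$ gives
$$\mathbb E[\mathcal E(f)\mid e]=\sum_\zeta|\hat{\tilde v}(\zeta)|^2\,\mathcal E(\chi\psi^{\theta(\zeta)}),\qquad\psi^\theta_n=e^{\mathrm in\cdot\theta}.$$
The product rule reads
$$\partial_i^j(\chi\psi^\theta)=\psi^\theta\,(e^{\mathrm i\theta_i}-1+e^{\mathrm i\theta_i}\partial_i)^j\chi.$$
By (12), it follows that $\sqrt b\,\|\partial_i^j(\chi\psi^\theta)\|_{\ell^2}\le C(\sqrt{d_i}+1/l_i)^j$ for $j\le2$.

We have $l_i^{-4}\le\varepsilon^2$ for $i\le5$ and $l_i^{-2}\le\varepsilon^2$ for $i\ge6$. Therefore $b\,\mathcal E(\chi\psi^\theta)\le Cp(\theta)$. Lemma 5.1 now gives $b\,\mathbb E\,\mathcal E(f)\le C|\tilde v|_\varepsilon^2$, and Lemma 4.1 completes the proof. $\square$

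### 5.2. Convergence

For $a,g\in\mathbb R^{\mathcal I}$, we consider the *lattice problem*

$$\min_{\omega\in\mathcal K}\Phi_{a,g}(\omega)=\langle g,\omega-a\rangle+C_1A(\omega-a),\qquad\mathcal K=\{\omega:y_a(z_n)\le\omega_n\le y_b(z_n),\ n\in\mathcal I\}. \tag{14}$$

It is a strictly convex quadratic program with at most $b$ unknowns, whatever $N$ is.

**Algorithm 1.** Start with $w_0\in W$. Given $w_k$, let $\omega$ solve (14) for $a=w_k|_{\mathcal I}$ and $g=\nabla F(w_k)|_{\mathcal I}$. Put $w_{k+1}=\Gamma\omega$.

The next theorem also allows inexact solutions of the lattice problems.

**Theorem 5.3.** *Assume (3) and $0<\varepsilon\le\kappa$, and put $\gamma=1/(2C_1C_2)$. Let $w\in W$, $a=w|_{\mathcal I}$ and $g=\nabla F(w)|_{\mathcal I}$. Let $\omega\in\mathcal K$ be a random vector with*
$$\mathbb E\big[\Phi_{a,g}(\omega)-\min_{\mathcal K}\Phi_{a,g}\big]\le\alpha.$$
*Then $\Gamma\omega\in W$ and*

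$$\operatorname{gap}(\Gamma\omega)+\tfrac12\mathbb EA(\omega-a)\le(1-\gamma)\operatorname{gap}(w)+\alpha. \tag{15}$$

*In particular, Algorithm 1 satisfies $\operatorname{gap}(w_k)\le(1-\gamma)^k\operatorname{gap}(w_0)$.*

*Proof.* Conditioning on $z_\nu$ preserves the inequalities $y_a(z_\nu)\le\omega_\nu\le y_b(z_\nu)$. So $\Gamma\omega\in W$.

Put $V=\omega-a$. Then $\Gamma\omega=w+\Gamma V$. Since $F$ is quadratic, Lemma 5.2 gives
$$F(\Gamma\omega)-F(w)=\mathbb E\langle g,V\rangle+\tfrac12\|\Gamma V\|_{\mathcal H}^2\le\mathbb E\,\Phi_{a,g}(\omega)-\tfrac{C_1}2\,\mathbb EA(V).$$
Let $v=\bar w-w$. The vector $(w+\gamma v)|_{\mathcal I}$ lies in $\mathcal K$ almost surely. By Lemma 5.2 and the choice of $\gamma$,
$$\mathbb E\min_{\mathcal K}\Phi_{a,g}\le\gamma(\nabla F(w),v)+\gamma^2C_1C_2\|v\|_{\mathcal H}^2=-\gamma\operatorname{gap}(w).$$
These two estimates and $C_1\ge1$ imply (15). $\square$

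Errors in $a$ and $g$ enter $\alpha$ only quadratically. This is what makes the cost polynomial in $1/\delta$ for fixed $\varepsilon$.

**Lemma 5.4.** *Let $\omega\in\mathcal K$ satisfy $\Phi_{\hat a,\hat g}(\omega)\le\min_{\mathcal K}\Phi_{\hat a,\hat g}+\beta$, where $0<\beta\le1$. Then*
$$\Phi_{a,g}(\omega)-\min_{\mathcal K}\Phi_{a,g}\le2\beta+C\varepsilon^{-12}\big(|\hat g-g|_\chi^2+\varepsilon^{-4}|\hat a-a|_\chi^2\big).$$
*Given the data of the lattice problem, such an $\omega$ can be computed at cost $Cb\,\varepsilon^{-14}\log(2/(\varepsilon\beta))$.*

*Proof.* The difference $\Phi_{\hat a,\hat g}-\Phi_{a,g}$ is affine. By (13), its gradient $r$ satisfies
$$|r|_\chi\le|\hat g-g|_\chi+C\varepsilon^{-2}|\hat a-a|_\chi.$$
Let $\omega^*$ minimize $\Phi_{a,g}$ on $\mathcal K$, and put $\eta=\Phi_{a,g}(\omega)-\Phi_{a,g}(\omega^*)$. Optimality and (13) give $\eta\ge c\varepsilon^{12}|\omega-\omega^*|_\chi^2$. Hence
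$$\eta\le\beta+|r|_\chi|\omega-\omega^*|_\chi\le\beta+\tfrac12\eta+C\varepsilon^{-12}|r|_\chi^2,$$
which is the first claim.

For the second, use the projected gradient method in the inner product $\langle\cdot,\cdot\rangle$, with step size $c\varepsilon^2$ and starting point $y_a|_{\mathcal I}$. The projection acts componentwise, so a step costs $Cb$. By (13), each step reduces the distance to the minimizer by the factor $1-c\varepsilon^{14}$. The error in the objective after a step is at most $C\varepsilon^{-2}$ times the squared distance before it. The initial distance is at most $2$. $\square$

## 6. A multilevel Monte Carlo algorithm

Algorithm 1 contains two kinds of expectations: the average $\Gamma$, and the solution operators in $\nabla F$. We now replace both by samples.

### 6.1. Sampling the gradient

Let $X$ be a bounded random field. We define a field $R[X]$ as follows. Given $(x,t)$, draw $s$ from the exponential distribution with mean $\varepsilon$. If $s>t$, return zero. Otherwise draw the points $r_i$ of a Poisson process of rate one on $[0,s]$. Draw $\Xi$ at these times and at $s$, and return
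$$R[X](x,t)=P\,X(x+\Xi_s,t-s),\qquad P=\prod_i\big(1-c_0(x+\Xi_{r_i},t-r_i)\big)\in[0,1].$$
All these draws are independent of $X$. Given $s$ and $\Xi$, the mean of $P$ is the exponential factor in (6). This is the Poisson estimator of [3].

The field $R^*[X]$ is defined in the same way with the times $t+r_i$ and $t+s$, and it vanishes if $s>1-t$. We put $B[X](x)=R[X](x,1)$. For a field $X$ on $\Omega$, we put
$$B^*[X](x,t)=\rho(t)\,P\,X(x+\Xi_{1-t}),$$
where $P$ is the weight of $R^*$ for $s=1-t$. Finally, let
$$\mathcal H[X]=B^*[B[X]]+\kappa\varepsilon^{-2}\big(X-R[X]-R^*[X]+R^*[R[X]]\big).$$

**Lemma 6.1.** *For each $T\in\{R,R^*,B,B^*,\mathcal H\}$, the field $T[X]$ is bounded and has mean $T\,\mathbb EX$. Moreover,*
$$\|B^*[X]\|_*\le\varepsilon^{-1/2}\|X\|_*,\qquad\|\mathcal H[X]\|_*\le5\varepsilon^{-2}\|X\|_*.$$
*An evaluation of $T[X]$ needs at most five evaluations of $X$ and further expected cost $CN$.*

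*Proof.* Boundedness is clear, and the means follow from (6) and (8). Each path contains at most one Poisson point on average, which gives the cost.

Put $\psi=\mathbb EX^2$. Since $P^2\le P$, we have $\mathbb E\,R[X]^2\le R\psi$. Therefore
$$\|R[X]\|_*^2\le(\psi,R^*1)\le\|X\|_*^2,$$
and the same holds for $R^*$.

For $B$, the same argument with $B^*1\le\varepsilon^{-1}$ gives $\|B[X]\|_*^2\le\varepsilon^{-1}\|X\|_*^2$. For $B^*$ it gives the factor $\int\rho^2\le\varepsilon^{-1}$. The triangle inequality finishes the proof. $\square$

### 6.2. The recursion

Put $q=1-\gamma/2\ge1/2$ and $M=\lceil C_3\varepsilon^{-28}\rceil$. The constant $C_3\ge16$ is fixed in Lemma 6.2. We write $\operatorname{av}_mX$ for the arithmetic mean of $m$ copies of $X$.

**Algorithm 2.** Let $X_0=y_a$ and $G_0=\mathcal H[X_0]-B^*[y_d]$. For $j\ge1$, let $G_j=\mathcal H[X_j]$. Given $X_0,\dots,X_k$, define, with independent summands,
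$$\hat w_k=\sum_{j=0}^k\operatorname{av}_{M4^{k-j}}X_j,\qquad\hat G_k=\sum_{j=0}^k\operatorname{av}_{M4^{k-j}}G_j.$$
The field $X_{k+1}$ is evaluated at $z$ as follows.

1. Draw $\nu\in\mathcal I$ with distribution $\chi$, the generators $e$, and a point $Z_\nu$ uniformly among the four preimages of $z$ under $\Pi$. Put $Z=Z_\nu-\sum_i\nu_ie_i$ and form the points $z_n$.
2. For each $n\in\mathcal I$, let $\hat a_n$ and $\hat g_n$ be the values at $z_n$ of new copies of $\hat w_k$ and $\hat G_k$.
3. Compute $\omega\in\mathcal K$ as in Lemma 5.4, with $\beta=\gamma q^k/4$.
4. Return $\omega_\nu-\hat a_\nu$.

By induction, all these fields are bounded. From now on, $w_k$ denotes the deterministic function $\mathbb E\hat w_k=\sum_{j\le k}\mathbb EX_j$. Lemma 6.1 gives $\mathbb E\hat G_k=\nabla F(w_k)$.

**Lemma 6.2.** *For suitable $C_3$ and $C_4$, and all $k\ge0$, we have $w_k\in W$ and*
$$\operatorname{gap}(w_k)\le3\varepsilon^{-2}q^k,\qquad\|X_k\|_*^2\le C_4\varepsilon^{-14}q^k,\qquad\operatorname{Var}\hat w_k\le s_k:=2C_4\varepsilon^{-14}q^k/M.$$

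*Proof.* For $k=0$ we have $w_0=y_a$ and $F(w_0)\le2+\varepsilon^{-2}/2$. So the claims hold if $C_4\ge1$.

Suppose that $w_j\in W$ and that the first two estimates hold for all $j\le k$. Independence and $q^j\le2^{k-j}q^k$ give
$$\operatorname{Var}\hat w_k\le\sum_{j=0}^k\frac{C_4\varepsilon^{-14}q^j}{M4^{k-j}}\le s_k.$$
By Lemma 6.1, $\|G_j\|_*^2\le36\,\varepsilon^{-4}C_4\varepsilon^{-14}q^j$ for $0\le j\le k$. Hence $\operatorname{Var}\hat G_k\le36\varepsilon^{-4}s_k$.

Now evaluate $X_{k+1}$ at a uniformly distributed point $z$. Then $Z$ is uniform on $\tilde Q$ and independent of $\nu$, $e$ and the copies used in step 2. The vector $\omega$ is a function of $Z$, $e$ and these copies, so it is independent of $\nu$. We are therefore in the setting of Section 5.

Since $\mathbb E[\hat a_\nu\mid z_\nu]=w_k(z_\nu)$, we have $\mathbb EX_{k+1}=\Gamma\omega-w_k$. Thus $w_{k+1}=\Gamma\omega\in W$.

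Let $a=w_k|_{\mathcal I}$ and $g=\nabla F(w_k)|_{\mathcal I}$. Each $z_n$ is uniform and independent of the copies evaluated there, so
$$\mathbb E|\hat a-a|_\chi^2=\operatorname{Var}\hat w_k,\qquad\mathbb E|\hat g-g|_\chi^2=\operatorname{Var}\hat G_k.$$
By Lemma 5.4, Theorem 5.3 applies with
$$\alpha=\tfrac\gamma2q^k+C\varepsilon^{-16}s_k\le\Big(\frac\gamma2+\frac{CC_4}{C_3}\Big)\varepsilon^{-2}q^k.$$
If $C_3/C_4$ is large enough, then $\alpha\le\frac32\gamma\varepsilon^{-2}q^k$, and (15) gives
$$\operatorname{gap}(w_{k+1})+\tfrac12\mathbb EA(\omega-a)\le3\varepsilon^{-2}q^{k+1}.$$
This is the first estimate for $k+1$.

By (13), it also gives $\mathbb E|\omega-a|_\chi^2\le C_5\varepsilon^{-14}q^{k+1}$, where $C_5$ does not depend on $C_3$ or $C_4$. Therefore
$$\|X_{k+1}\|_*^2=\mathbb E|\omega-\hat a|_\chi^2\le2C_5\varepsilon^{-14}q^{k+1}+2s_k\le\Big(2C_5+\frac{8C_4}M\Big)\varepsilon^{-14}q^{k+1}.$$
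Choose $C_4=\max\{1,4C_5\}$, and then $C_3\ge16$ as large as required above. This closes the induction. $\square$

**Lemma 6.3.** *The cost of $\hat w_k$ is at most $N(C\varepsilon^{-34})^{k+1}$.*

*Proof.* Let $T_k=\sum_{j\le k}4^{k-j}(\operatorname{cost}(X_j)+N)$. By Lemma 6.1, the fields $\hat w_k$ and $\hat G_k$ cost at most $CMT_k$. So step 2 costs at most $CbMT_k$.

Step 1 and the evaluation of the bounds cost $CbN$. Step 3 costs $Cb\varepsilon^{-15}(k+1)$. Both are at most $CbMT_k$, because $T_k\ge4^kN$. Hence
$$T_{k+1}=4T_k+\operatorname{cost}(X_{k+1})+N\le CbMT_k\le C\varepsilon^{-34}T_k.$$
Since $T_0\le CN$, the claim follows. $\square$

### 6.3. Complexity

We can now prove the two main results.

**Theorem 6.4.** *Assume (3), and let $N\ge1$, $0<\varepsilon\le\kappa$ and $0<\delta\le1$. There is a randomized algorithm that defines random fields $\hat u,\hat y$ and a random number $\hat J$ such that $y_a\le\hat y+\varepsilon\hat u\le y_b$ and*
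$$\mathbb E\Big[\|\hat u-\bar u_\varepsilon\|^2+\|\hat y-\bar y_\varepsilon\|^2+|\hat J-J(\bar u_\varepsilon)|^2\Big]\le\delta^2.$$
*The expected cost of computing $\hat J$, or of evaluating $\hat u$ and $\hat y$ at any one point, is at most*
$$N\,(2/\varepsilon)^{C\log(2/(\varepsilon\delta))}.$$
*In particular, the expected number of data evaluations is bounded independently of $N$.*

*Proof.* Let $w^\sharp=\min\{y_b,\max\{y_a,\hat w_K\}\}$. By (10) and Lemma 6.2,
$$\eta^2:=\mathbb E\|w^\sharp-\bar w\|^2\le\|w_K-\bar w\|^2+\operatorname{Var}\hat w_K\le C\varepsilon^{-3}q^K.$$
Choose $K=\lceil C\log(2/(\varepsilon\delta))\rceil$ so that $\eta^2\le\varepsilon^4\delta^2/40$, and put $m=\lceil40\varepsilon^{-4}\delta^{-2}\rceil$. The mean $w^\flat=\mathbb Ew^\sharp$ lies in $W$, and $\|w^\flat-\bar w\|\le\eta$.

Define
$$\hat y=\operatorname{av}_mR[w^\sharp],\qquad\hat u=(w^\sharp-\hat y)/\varepsilon.$$
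Then $\hat y+\varepsilon\hat u=w^\sharp$ satisfies the bounds. Since $|R[w^\sharp]|\le1$, we obtain
$$\mathbb E\|\hat y-\bar y_\varepsilon\|^2\le\eta^2+1/m,\qquad\mathbb E\|\hat u-\bar u_\varepsilon\|^2\le2\varepsilon^{-2}(2\eta^2+1/m).$$

For the optimal value, let $Y_1,Y_2$ be independent copies of $B[w^\sharp]-y_d$. Let $U_1,U_2$ be independent copies of $(w^\sharp-R[w^\sharp])/\varepsilon$, and let $z=(x,t)$ be uniform on $Q$. The random variable
$$\tfrac12Y_1(x)Y_2(x)+\tfrac\kappa2U_1(z)U_2(z)$$
has mean $F(w^\flat)$ and modulus at most $4\varepsilon^{-2}$. Let $\hat J$ be the mean of $m$ independent samples of it. By (9), $\|\nabla F\|\le3\varepsilon^{-2}$ on $W$. Since $J(\bar u_\varepsilon)=F(\bar w)$,
$$\mathbb E|\hat J-J(\bar u_\varepsilon)|^2\le\varepsilon^{-4}(9\eta^2+16/m).$$

The three errors add up to at most $\varepsilon^{-4}(14\eta^2+19/m)\le\delta^2$. Each output needs at most $Cm$ evaluations of $\hat w_K$, so Lemma 6.3 gives the cost. $\square$

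**Theorem 6.5.** *Assume (3) and Assumption A, and let $N\ge1$ and $0<\delta\le1$. There is a randomized algorithm that defines random fields $\hat u,\hat y$ and a random number $\hat J$ such that, for the solution of the unregularized problem (P),*
$$\mathbb E\Big[\|\hat u-\bar u\|^2+\|\hat y-\bar y\|^2+|\hat J-J(\bar u)|^2\Big]\le\delta^2.$$
*The expected cost of computing $\hat J$, or of evaluating $\hat u$ and $\hat y$ at any one point, is at most*
$$N\exp\Big(C\log^2\frac{2\Lambda}{\kappa\delta}\Big).$$

*Proof.* Choose $\varepsilon=c\,\kappa^3\delta^4\Lambda^{-8}\le\kappa$. If $c$ is small enough, Lemma 4.2 shows that the three squared regularization errors add up to at most $\delta^2/4$. Apply Theorem 6.4 with accuracy $\delta/2$. Both $\log(2/\varepsilon)$ and $\log(4/(\varepsilon\delta))$ are at most $C\log(2\Lambda/(\kappa\delta))$. $\square$

The algorithm uses the number $\Lambda$, but it does not need the Slater point $u^0$.

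## 7. An example

We close with a class of problems on which deterministic methods, including all methods on fixed or adaptive grids, cannot compute the optimal value at comparable cost. The proof is the standard fooling function argument, cf. [15].

Let $\ell=2$, $\kappa=1$, $c_0=0$, $y_d=0$, $y_b=1$ and
$$y_a(x,t)=-\tfrac14+\tfrac34\,t\,h(x),$$
where $h:\Omega\to[0,1]$ is 1-Lipschitz. Assumption A holds with $u^0=3/4$ and $\Lambda=4\sqrt N$. By Theorem 6.5, the optimal value can be computed with root mean square error $\delta$ at expected cost $\exp(C\log^2(2N/\delta))$.

**Proposition 7.1.** *A deterministic algorithm that computes the optimal value with error less than $1/128$ for every such $h$, from point values of the data, needs more than $\frac12(N/5)^{N/2}$ evaluations in the worst case.*

*Proof.* For $h=0$, the control $u=0$ is feasible and the optimal value is zero. Suppose that on this input the algorithm evaluates $y_a$ only at points with spatial components $x_1,\dots,x_n$, where $n\le\frac12(N/5)^{N/2}$. It then returns the same answer for
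$$h(x)=\min\{1,\operatorname{dist}(x,\{x_1,\dots,x_n\})\}.$$
A ball of radius one has normalized measure at most $2^{-N}(2\pi e/N)^{N/2}\le(5/N)^{N/2}$. So $h=1$ on at least half of $\Omega$.

Every feasible state therefore satisfies $\int_\Omega y(1)\ge1/8$. Hence $\|u\|\ge\|y(1)\|_\Omega\ge1/8$, and the optimal value is at least $1/64$. On one of the two inputs, the error is at least $1/128$. $\square$
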